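# A Short Proof of the Variance Bounds for Average Degree Estimation under Zipf's Law

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Liang and Lu compared two estimators of the average degree when the degrees follow Zipf's law with exponent one. They concluded that uniform random (UR) sampling needs on the order of $N/\ln^2N$ samples from $N$ nodes, whereas random walk (RW) sampling, modelled by independent degree-proportional draws, needs on the order of $\ln N$. This paper gives a short, elementary proof in the same model. One exact identity replaces their auxiliary estimator, Taylor series and Delta method, so there is no remainder to estimate. The identity bounds the RW variance from both sides, with the exact leading constant, once the sample size exceeds a constant multiple of $\ln N$.

**Keywords** Average degree, harmonic mean, graph sampling, Zipf's law, Laplace transform.

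## 1 Introduction

A data source behind a search interface has to be studied through samples. One basic quantity is the average $\langle d\rangle$ of the degrees $d_1,\dots,d_N$ of its terms. Given sampled terms $x_1,\dots,x_n$, it is estimated by the arithmetic mean under UR sampling and by the harmonic mean under RW sampling:

$$\widehat{\langle d\rangle}_{SM}=\frac1n\sum_{j=1}^n d_{x_j},\qquad \widehat{\langle d\rangle}_{H}=n\Big[\sum_{j=1}^n \frac1{d_{x_j}}\Big]^{-1}.$$

Let $d_i=A/(\alpha+i)$ and $B=(\alpha+N)/(\alpha+1)$. The main result of Wang, Liang and Lu [1, Theorems 1 and 2] consists of the formulas

$$var(\widehat{\langle d\rangle}_{SM})\approx\frac{\langle d\rangle^2}{n}\Big(\frac{N}{\alpha\ln^2B}-1\Big),\tag{1}$$

$$var(\widehat{\langle d\rangle}_{H})\approx\frac{\langle d\rangle^2}{n}\Big(\frac12\ln B-1\Big),\tag{2}$$

and the resulting sample sizes, of order $N/\ln^2N$ and $\ln N$.

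The difficulty lies in Equation 2, because the harmonic mean is proportional to the reciprocal of a random sum $S$. The usual approach linearizes $1/S$ and must then control the error. We use $1/S=\int_0^\infty e^{-tS}dt$ instead. The variance becomes an integral of a difference $a^n-b^n$, where $a$ and $b$ involve only a single draw, and both bounds follow from

$$nb^{n-1}(a-b)\le a^n-b^n\le na^{n-1}(a-b)\qquad(0\le b\le a).\tag{3}$$

Our *contributions*, for independent draws and Zipf's law with exponent one, are the following.

- We prove Equation 2 with explicit error factors for $n$ above roughly $4\ln B$. The proof needs only calculus and Jensen's inequality, and the error factors tend to one as $n/\ln B$ grows.
- We give the exact form of Equation 1 and prove both sample size orders for fixed $\alpha$, as upper and as lower bounds.
- We show that neither independence nor a logarithmic lower limit on $n$ can be dropped from Equation 2.

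Section 2 compares the proof with earlier work. Section 3 fixes the model, Section 4 states the results, and Section 5 discusses the hypotheses. The proofs are in the appendix.

## 2 Related work

### 2.1 Average degree estimation

The harmonic mean estimator for size-biased samples and its large-sample variance go back to Cox [2]. The only earlier derivation of the Zipf result that we know is that of [1]. It introduces the Hansen–Hurwitz estimator of $N$, quotes its variance, expands its reciprocal in a Taylor series, and keeps the linear term by the Delta method.

That calculation is brief because the remainder is not estimated. For fixed $N$ and $n\to\infty$, a moment version of the Delta method [3] justifies it. The sample size claim, however, concerns $n$ of order $\ln N$, while $\widehat{\langle d\rangle}_H/\langle d\rangle$ can be of order $N/\ln N$. In this range the remainder can dominate, as Section 5 shows. The natural way to complete the argument would add higher central moments and negative moments of $S$, uniformly in $N$. Our proof is simpler in that it has no expansion, no higher central moments and no limit theorem, and one argument covers both fixed and growing $N$.

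Dasgupta, Kumar and Sarlós [4] and Beretta and Tětek [5] analyze related estimators through guarantees that hold with a prescribed probability. Such guarantees allow rare large errors, so they do not bound the variance.

### 2.2 Moments of reciprocals

The individual devices used here are classical. Cressie et al. [6] obtain negative moments by integrating a moment generating function, and Merhav and Weinberger [7, Chapter 5] survey such representations. Piau [8] proves explicit harmonic moment bounds for branching processes, in the same spirit as our upper bound. Writing a covariance with an independent copy is the usual proof of Chebyshev's association inequality. The right side of Equation 3 plays the role of the Efron–Stein inequality [9].

What we add is their combination with one observation: under Zipf's law the reciprocal degrees are equally spaced, which gives a one-line comparison with the Laplace transform of a gamma distribution.

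## 3 Problem definition

Throughout, $N\ge2$ and

$$d_i=\frac{A}{\alpha+i},\qquad i=1,\dots,N,\qquad A>0,\quad\alpha>-1.$$

In *UR sampling* the $x_j$ are independent and uniform on $\{1,\dots,N\}$. In *RW sampling* they are independent, and $x_j=i$ with probability $d_i/(N\langle d\rangle)$, the stationary probability of the walk. This is the model of the proof in [1], whose Equation 32 is the variance formula for independent draws.

The task is to determine the variance of each estimator, and the number of samples that brings it down to $\varepsilon^2\langle d\rangle^2$.

## 4 Estimators

The results are expressed through the quantities in Table 1.

**Table 1** Notation

| Symbol | Definition |
|---|---|
| $L$ | $\sum_{i=1}^N(\alpha+i)^{-1}$, so that $\langle d\rangle=AL/N$ |
| $Q$ | $\sum_{i=1}^N(\alpha+i)^{-2}$ |
| $V$ | $\frac L2\left(1+\frac{2\alpha+1}{N}\right)-1$ |

A positive decreasing function satisfies $0\le\sum_1^Nf(i)-\int_1^Nf\le f(1)$. Hence

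$$0\le L-\ln B\le\frac1{\alpha+1},\qquad 0\le Q-\frac1{\alpha+1}+\frac1{\alpha+N}\le\frac1{(\alpha+1)^2}.\tag{4}$$

### 4.1 Sample mean estimator

**Theorem 1** *Under UR sampling, for every $n\ge1$,*

$$var(\widehat{\langle d\rangle}_{SM})=\frac{\langle d\rangle^2}{n}\Big(\frac{NQ}{L^2}-1\Big).$$

*In particular, the ratio of the two sides of Equation 1 tends to one when $\alpha\to\infty$ and $\alpha/N\to0$.*

*Proof* See Section 7.1.

For fixed $\alpha$ and $N\to\infty$, the theorem shows that the factor $1/\alpha$ in Equation 1 should be replaced by $\sum_{i\ge1}(\alpha+i)^{-2}$. The order $N/\ln^2N$ is unaffected.

### 4.2 Harmonic mean estimator

**Theorem 2** *Under RW sampling with independent draws,*

$$\Big(1+\frac Ln\Big)^{-4}\le\frac{var(\widehat{\langle d\rangle}_{H})}{\langle d\rangle^2\,V/n}\le\Big(1-\frac{4L+1}{n}\Big)^{-4},\tag{5}$$

*where the lower bound holds for all $n\ge1$ and the upper bound for all $n>4L+1$. In particular, if $N\to\infty$ with $\alpha$ fixed or $0\le\alpha=o(N)$, and $n/\ln B\to\infty$, then the ratio of the two sides of Equation 2 tends to one.*

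*Proof* See Section 7.2.

For fixed $N$ and $\alpha$, Equation 5 gives $n\,var(\widehat{\langle d\rangle}_H)\to\langle d\rangle^2V$. Thus $V$ is the exact constant that Equation 2 approximates. The difference is

$$V-\Big(\frac12\ln B-1\Big)=\frac{L-\ln B}{2}+\frac{(2\alpha+1)L}{2N},$$

which tends to zero by Equation 4 when $\alpha\to\infty$ and $\alpha/N\to0$.

**Example 1** *Let $\alpha=0$, $N=10^6$ and $n=10^4$, so that $L\approx14.393$ and $V\approx6.196$. In units of $\langle d\rangle^2$, the RW variance lies between $6.16\times10^{-4}$ and $6.35\times10^{-4}$. The UR variance is about $0.79$.*

### 4.3 Sample size

**Corollary 1** *Fix $\alpha$ and $\varepsilon>0$, and let $N\to\infty$. With independent draws, the least $n$ for which the variance is at most $\varepsilon^2\langle d\rangle^2$ is $\Theta(N/\ln^2N)$ under UR sampling and $\Theta(\ln N)$ under RW sampling.*

*Proof* See Section 7.3.

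## 5 Discussions

Equation 2 is printed in [1] as an equality, with no condition on $n$ or on the graph. Two examples show that conditions like ours are necessary. Write $R=\widehat{\langle d\rangle}_H/\langle d\rangle$ and take $\alpha=0$.

*The sample cannot be too small.* Let $n=\lfloor\ln N\rfloor$, for which Equation 2 predicts $var(R)\approx1/2$. All sampled ranks are at most $\sqrt N$ with probability at least

$$\Big(\frac{\frac12\ln N}{1+\ln N}\Big)^n\ge e^{-1}N^{-\ln2}.$$

On this event $R\ge\sqrt N/L$, so $\mathbb E R^2\ge N^{1-\ln2}/(eL^2)\to\infty$. Since $V/n$ is bounded, Equation 10 in the appendix gives $\mathbb E R^2=O(1+var(R))$. Therefore $var(R)\to\infty$, and the threshold $4L+1$ in Theorem 2 is optimal up to a constant factor.

*Consecutive steps of a walk need not obey the formula.* Let $A$ be a multiple of $N!$. Take one document containing every term and, for each $i$, another $d_i-1$ documents containing only term $i$. This document-term graph is connected and has Zipf term degrees. A term–document–term step changes the term with probability at most $N/A$.

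Start the walk from its stationary distribution and let $A\to\infty$ with $N$ and $n$ fixed. All sampled terms coincide with probability tending to one, and $R$ stays bounded. So $var(R)$ tends to its positive value for a single draw, however large $n$ is.

## 6 Conclusions

For independent samples under Zipf's law with exponent one, the comparison of [1] follows from an exact variance identity and two elementary estimates for a single draw. The estimates are uniform in the population size, so the same proof gives both the variance formula and the sufficiency of a logarithmic sample. Dependent samples require information about the graph beyond its term degrees.

## 7 Appendix

### 7.1 Proof of Theorem 1

This is the computation of [1] with the sums kept exact. One uniform draw has mean $AL/N=\langle d\rangle$ and second moment $A^2Q/N=\langle d\rangle^2NQ/L^2$. Averaging $n$ independent draws divides the variance by $n$.

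If $\alpha\to\infty$ and $\alpha/N\to0$, Equation 4 gives $NQ/L^2\sim N/(\alpha\ln^2B)\to\infty$, which is the second assertion. ∎

### 7.2 Proof of Theorem 2

For one draw $x$, let $W=\langle d\rangle/d_x$. It takes the equally spaced values $w_i=L(\alpha+i)/N$ with probabilities $1/(Nw_i)$. Hence

$$\mathbb E\,[Wf(W)]=\frac1N\sum_{i=1}^Nf(w_i)\tag{6}$$

for every $f$. In particular $\mathbb EW=1$ and $var(W)=\frac12(w_1+w_N)-1=V$. Also $0<W\le1+L$, because $w_1\le\mathbb EW$ and $w_N-w_1<L$.

The estimator equals $n\langle d\rangle/S$, where $S$ is a sum of $n$ independent copies of $W$. Put

$$\phi(t)=\mathbb Ee^{-tW},\qquad a=\phi(s+t),\qquad b=\phi(s)\phi(t).$$

Taking expectations of $1/S=\int_0^\infty e^{-tS}dt$ and of its square gives the exact identity

$$var(1/S)=\int_0^\infty\!\!\int_0^\infty(a^n-b^n)\,ds\,dt.\tag{7}$$

*The difference $a-b$.* If $W'$ is an independent copy of $W$, then

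$$a-b=\tfrac12\,\mathbb E\big[(e^{-sW}-e^{-sW'})(e^{-tW}-e^{-tW'})\big].$$

On $[0,1+L]$ the slope of $w\mapsto e^{-sw}$ lies between $-s$ and $-se^{-(1+L)s}$. Since $\frac12\mathbb E(W-W')^2=V$, it follows that

$$Vst\,e^{-(1+L)(s+t)}\le a-b\le Vst.\tag{8}$$

*The function $\phi$.* For $t\ge0$,

$$e^{-t}\le\phi(t)\le(1+Lt)^{-1/L}.\tag{9}$$

The left inequality is Jensen's. For the right one, Equation 6 together with $\phi(t)\le e^{-tw_1}$ and $e^{-y}\le1/(1+y)$ gives, for $t>0$,

$$-\frac{\phi'(t)}{\phi(t)}\ge\frac1N\sum_{k=0}^{N-1}e^{-Ltk/N}\ge\int_0^1e^{-Ltu}du=\frac{1-e^{-Lt}}{Lt}\ge\frac1{1+Lt}.$$

Integrating from $\phi(0)=1$ proves Equation 9.

*The variance.* Apply Equation 3 to the integrand of Equation 7, and insert Equations 8 and 9. This yields

$$var(1/S)\ge nV\int_0^\infty\!\!\int_0^\infty st\,e^{-(n+L)(s+t)}\,ds\,dt=\frac{nV}{(n+L)^4}$$

and, for $n>4L+1$,

$$var(1/S)\le nV\int_0^\infty\!\!\int_0^\infty\frac{st\,ds\,dt}{(1+Ls+Lt)^{(n-1)/L}}=\frac{nV}{\prod_{k=1}^4(n-1-kL)}\le\frac{nV}{(n-1-4L)^4}.$$

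The last integral is evaluated by two applications of

$$\int_0^\infty t\,(c+Lt)^{-m/L}dt=\frac{c^{2-m/L}}{(m-L)(m-2L)}\qquad(c>0,\ m>2L).$$

Multiplying both bounds by $n^2\langle d\rangle^2$ gives Equation 5. In the stated limit, $L\sim\ln B\to\infty$ by Equation 4. Hence $V\sim\frac12\ln B-1$, and both outer terms of Equation 5 tend to one. ∎

### 7.3 Proof of Corollary 1

For fixed $\alpha$, we have $L\sim\ln N$ and $V\sim L/2$, and $Q$ tends to a positive constant. The UR claim follows at once from Theorem 1.

For RW sampling, let $R=n/S=\widehat{\langle d\rangle}_H/\langle d\rangle$. If $n\ge8L+2$, Equation 5 gives $var(R)\le16V/n$. So any $n\ge\max(8L+2,\,16V/\varepsilon^2)$ suffices, and this threshold is $O(\ln N)$.

For necessity we show that $var(R)\ge cL/n$ for all $n$ and all large $N$, with a constant $c>0$. If $n\ge L/18$, this follows from the lower bound in Equation 5.

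For smaller samples, note that $cov(R,S)=n(1-\mathbb ER)$ and $var(S)=nV$. The Cauchy–Schwarz inequality therefore gives, for every $n$,

$$(\mathbb ER-1)^2\le\frac Vn\,var(R).\tag{10}$$

By subadditivity of the square root and Equation 6, for large $N$,

$$\mathbb E\sqrt S\le n\,\mathbb E\sqrt W=\frac{n}{\sqrt{NL}}\sum_{i=1}^N(\alpha+i)^{-1/2}\le\frac{3n}{\sqrt L}.$$

Jensen's inequality then gives $\mathbb ER\ge n(\mathbb E\sqrt S)^{-2}\ge L/(9n)$. If $n<L/18$, this implies $\mathbb ER-1\ge L/(18n)$, and Equation 10 yields $var(R)\ge L^2/(324Vn)$. Since $V\sim L/2$, this is the required bound. ∎
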